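\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\allowdisplaybreaks

\title{Convex, Smooth, and Exact Penalty Functions for Constrained Convex Optimization via State-Dependent Penalty Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuously differentiable exact penalty functions remove the constraints of a convex program, but in general they also destroy its convexity. We show that this loss is avoidable. Consider any convex program, possibly with nonlinear inequality or conic constraints, that has a nonempty bounded solution set, a Lagrange multiplier, and data with Lipschitz third derivatives. We construct a convex function on the whole space, with Lipschitz gradient, that has the same minimizers and the same optimal value. Each evaluation uses the values and gradients of the data at a single point. Neither strong convexity nor linear independence of the constraints is assumed. The main idea is to make the penalty parameter a strongly concave function of the state. Guarantees for unconstrained smooth convex minimization, including Nesterov's, then carry over to the constrained problem. We also give a closed-form version for network optimization. Finally, we prove that the regularity assumption is sharp: no pointwise construction that is exact in the classical sense achieves convexity and a uniform smoothness constant when the third derivatives are only H\"older continuous.
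\end{abstract}

\section{Introduction}
Most acceleration techniques are first developed for unconstrained smooth convex minimization, whereas problems in control, estimation, and network optimization come with constraints. It is therefore natural to ask for a formula that turns a convex program into an unconstrained problem that is smooth, is convex, and has exactly the same solutions. Each of the standard penalties misses one of these properties. The quadratic penalty is not exact, the $\ell_1$ penalty is not differentiable, and Fletcher's penalty is not convex. This paper shows that all three properties can be had at once, and determines how much regularity of the data this takes.

\emph{Literature review:} Outside of degenerate cases, a penalty that depends only on the constraint values must be nondifferentiable in order to be exact~\cite{DPB:75}. Fletcher~\cite{RF:70,RF:73} got around this by inserting multiplier estimates into the Lagrangian. Continuously differentiable versions for inequality constraints are developed in~\cite{TG-EP:79,GdP-LG:89,SL:92,EFOS:19} under linear independence assumptions. When projecting onto the feasible set is easy, the forward-backward envelope~\cite{PSB:14} plays the same role.

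Convexity of these functions is known only in special cases. The envelope is convex for quadratic objectives~\cite{PSB:14,PG-MF:16}. For other objectives, there are estimates of its convexity over long distances~\cite{EVZ:22} and curvature bounds that treat the third-order term as a perturbation~\cite{ZGU:26}. The closest work, and our starting point, is that of Srivastava and Cort\'es~\cite{PS-JC:21}, who apply Nesterov's method to Fletcher's function for linear equality constraints. They give a convex problem whose penalty function is non-convex for every value of the penalty parameter. They prove convexity when the Hessian of the objective strictly dominates a third-order term, and leave inequality constraints open. Accelerated rates for constrained problems are available from purpose-built algorithms~\cite{AB-MT:09,ZZ-GL:22} and by extending unconstrained methods one at a time~\cite{JB-JMA:25}. These results need less regularity than we do, but they do not provide an equivalent unconstrained problem.

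Some of our ingredients have precedents. State-dependent denominators appear in~\cite{GdP-LG:89,SL:92}, where they act as barriers. Regularizing the multiplier estimate by a state-dependent term goes back to~\cite{TG-EP:79}. The forward-backward envelope is an envelope with respect to a Bregman distance~\cite{TL-TKP:17}, and such envelopes are convex when the distance is jointly convex~\cite{BCN:06}. That property is very restrictive for Bregman distances~\cite{HHB-JMB:01}. We obtain it by leaving this class.

\emph{Statement of contributions:} Let $R$ bound the norm of the solutions, $L$ bound the Hessian of the Lagrangian, and $M$ be the Lipschitz constant of its third derivative. We first show that a linearization plus a quadratic term with a strongly concave stepsize is jointly convex in the base point and the argument. As a consequence, Fletcher's function with a state-dependent parameter is convex without the Hessian condition of~\cite{PS-JC:21}, and in particular for the counterexample given there. Our main results, Theorems~\ref{thm:main} and~\ref{thm:global}, provide a convex exact penalty function for general convex constraints. Its gradient has Lipschitz constant $O(L+MR^2)$, independently of the dimension, and it inherits strong convexity from the objective. To our knowledge, no convex, differentiable, and exact penalty built from pointwise data was previously known at this level of generality, even for a single linear inequality. For separable objectives with linear coupling constraints, Theorem~\ref{thm:network} gives a primal-dual version that involves no matrix inversion. Finally, Theorem~\ref{thm:lower} shows that, for every pointwise construction that is exact in the classical sense, the term $MR^2$ is unavoidable and Lipschitz continuity of the third derivative cannot be weakened to H\"older continuity.

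\section{Preliminaries}\label{sec:prelim}
This section recalls the facts that we use later.\footnote{We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and trilinear forms, $B_r$ for the closed ball of radius $r$ about the origin, and $\Pi_X$ for the projection onto a closed convex set $X$. The third derivative of $\varphi$ is $D^3\varphi(x)$, and the matrix $D^3\varphi(x)[u]$ is the derivative of $\nabla^2\varphi$ along $u$. The letter $C$ denotes absolute constants, which we have not tried to optimize.}

\emph{Convex Analysis:} A function $\varphi$ is \emph{$s$-strongly convex} if $\varphi-\frac s2\|\cdot\|^2$ is convex, where we allow $s=0$. It is \emph{$\ell$-smooth} if its gradient is $\ell$-Lipschitz. The following facts are standard~\cite{RTR:70,PC-CS:04}.
\begin{enumerate}[(F1)]
\item If $G(x,z)$ is convex on a product of convex sets and $\inf_zG(x,z)$ is finite, then this infimum is convex in $x$.
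\item If $\varphi$ is $\ell$-smooth on an open convex set, then $\varphi-\frac\ell2\|\cdot\|^2$ is concave. For convex $\varphi$, the converse holds too.
\item If $K\subseteq\real^p$ is a closed convex cone with dual cone $K^*$, then $\dist(u,-K)=\max\{\mu^\top u \mid \mu\in K^*,\ \|\mu\|\le1\}$.
\end{enumerate}

\emph{Regular Functions:} Fix $L>0$ and $M\ge0$. We call a three times continuously differentiable function $\varphi$ \emph{regular} on a convex set $U$ if
\[
\|\nabla^2\varphi(x)\|\le L,\qquad \|D^3\varphi(z)-D^3\varphi(x)\|\le M\|z-x\|
\]
for all $x,z\in U$. By Taylor's formula, this implies
\begin{equation}\label{eq:taylor}
\big\|\nabla^2\varphi(z)-\nabla^2\varphi(x)-D^3\varphi(x)[z-x]\big\|\le\tfrac M2\|z-x\|^2 .
\end{equation}

\emph{Continuously Differentiable Exact Penalty Functions:} For the minimization of $f$ subject to $Ax=b$, with $A$ of full row rank, Fletcher's function with parameter $\epsilon>0$ is
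\begin{equation}\label{eq:fletcher}
f(x)-\big([AA^\top]^{-1}A\nabla f(x)\big)^\top(Ax-b)+\frac1\epsilon\|Ax-b\|^2 .
\end{equation}
For the minimization of $f$ over a closed convex set $X$, the forward-backward envelope with stepsize $\gamma>0$ is
\begin{equation}\label{eq:fbe}
\min_{z\in X}\Big\{f(x)+\nabla f(x)^\top(z-x)+\frac1{2\gamma}\|z-x\|^2\Big\}.
\end{equation}

\section{Problem Statement}\label{sec:problem}
We study the convex program
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in X} && f(x)\\
&\;\;\text{s.t.} && g(x)\in-K,
\end{aligned}
\end{equation}
where $f:\real^n\to\real$ and $g:\real^n\to\real^p$ are three times continuously differentiable, $X$ is closed and convex, and $K$ is a closed convex cone. Taking for $K$ the nonnegative orthant gives the inequalities $g(x)\le0$. Other choices give affine equalities and second-order cone or semidefinite constraints. We allow $X=\real^n$, and also $p=0$. Let $\LL(x,\mu)=f(x)+\mu^\top g(x)$ be the Lagrangian, $f^*$ the optimal value, and $X^*$ the solution set. For some $R,\Lambda>0$, we assume the following.
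\begin{enumerate}[({A}1)]
\item The functions $f$ and $\mu^\top g$, for $\mu\in K^*$, are convex on $X$.
\item The set $X^*$ is nonempty and contained in $B_R$. There is $\mu^*\in K^*$ with $\|\mu^*\|<\Lambda$ and $\LL(z,\mu^*)\ge f^*$ for all $z\in X$.
\item There is a convex set $U\supseteq X\cup B_{2R}$ on which $\LL(\cdot,\mu)$ is regular for every $\mu\in\real^p$ with $\|\mu\|\le\Lambda$.
\end{enumerate}
A multiplier $\mu^*$ exists, for instance, under Slater's condition, and it need not be unique. If $f$ and $g$ are four times continuously differentiable, (A3) is no restriction: after replacing $X$ by $X\cap B_R$, it holds with $U=B_{2R}$ for some $L$ and $M$. Throughout the paper,
\[
N=L+MR^2,\qquad \DD=\{x\mid\|x\|<2R\}.
\]

We measure infeasibility by $\nu(z)=\dist(g(z),-K)$ and set $Y=\{\mu\in K^*\mid\|\mu\|\le\Lambda\}$. By (F3) and (A2), the usual nonsmooth exact penalty satisfies
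\begin{equation}\label{eq:P}
P(z):=f(z)+\Lambda\nu(z)=\max_{\mu\in Y}\LL(z,\mu)\ge f^*+(\Lambda-\|\mu^*\|)\nu(z),\qquad z\in X.
\end{equation}
Hence its minimum over $X$ is $f^*$, attained exactly on $X^*$.

We seek a convex function with Lipschitz gradient, minimum value $f^*$, and set of minimizers $X^*$, whose value at $x$ is computed from the values and gradients of $f$ and $g$ at $x$. Any unconstrained method can then be used to solve~\eqref{eq:problem}. For example, for a convex and $\ell$-smooth $\varphi:\real^n\to\real$ with minimizer $x^*$, Nesterov's method~\cite{YEN:83} reads
\begin{equation}\label{eq:nesterov}
x_{k+1}=y_k-\tfrac1\ell\nabla\varphi(y_k),\qquad y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k),\qquad y_0=x_0 .
\end{equation}
With $\beta_k=(a_k-1)/a_{k+1}$, $a_0=1$, and $a_{k+1}=(1+\sqrt{4a_k^2+1})/2$, it satisfies, for $k\ge1$,
\begin{subequations}\label{eq:rates}
\begin{equation}
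\varphi(x_k)-\varphi(x^*)\le\frac{2\ell\|x_0-x^*\|^2}{(k+1)^2},
\end{equation}
see~\cite{AB-MT:09}. If $\varphi$ is $s$-strongly convex with $s>0$ and $\beta_k=(\sqrt\ell-\sqrt s)/(\sqrt\ell+\sqrt s)$, then~\cite{YN:18}
\begin{equation}
\varphi(x_k)-\varphi(x^*)\le\ell\|x_0-x^*\|^2\exp\big(-k\sqrt{s/\ell}\,\big).
\end{equation}
\end{subequations}

\begin{remark}\longthmtitle{Constructions that are not pointwise}
The Moreau envelope of~\eqref{eq:problem} is convex, smooth, and exact, but each evaluation requires solving a constrained problem that involves $f$ and $g$ themselves. If $X$ is affine and $p=0$, one can also use $f(\Pi_X(x))+\dist(x,X)^2$. This fails already for a half-space, where $f\circ\Pi_X$ is in general neither convex nor differentiable. \oprocend
\end{remark}

\section{Convexification of the Penalty Function}\label{sec:convex}
We begin by measuring how far from convex the counterexample of~\cite{PS-JC:21} actually is.

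\begin{example}\longthmtitle{The lack of convexity is quadratic in the violation}\label{ex:quartic}
Minimize $x_1^4+x_2^4$ subject to $x_1+x_2=0$. In the coordinates $x=(t+w,t-w)$, the function~\eqref{eq:fletcher} is
\[
2w^4-12t^2w^2-6t^4+\frac{4t^2}{\epsilon}.
\]
Its second derivative in $w$ at $w=0$ is $-24t^2$, whatever the value of $\epsilon$. This defect has the same order in $t$ as the penalty term, which fails to correct it only because it is constant in $w$. If we replace $\epsilon$ by $\epsilon(1-w^2)$, the second derivative becomes $(8/\epsilon-24)t^2$, which is nonnegative for $\epsilon\le1/3$. \oprocend
\end{example}

The example suggests using a strongly concave penalty parameter. We therefore define, for $x\in\DD$ and $d\in\real^n$,
\begin{equation}\label{eq:kernel}
\rho(x)=1-\frac{\|x\|^2}{8R^2}\in\big(\tfrac12,1\big],\qquad \kappa(x,d)=\frac{\|d\|^2}{\rho(x)} .
\end{equation}

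\subsection{A Jointly Convex Upper Model}
It is well known that a squared norm divided by a positive concave function is convex. We need to know by how much.

\begin{lemma}\longthmtitle{Curvature of the kernel}\label{lem:kernel}
Let $\kappa''$ be the second derivative of $\kappa$ at $(x,d)\in\DD\times\real^n$ in the direction $(v,e)$, and let $\zeta=\|d\|\|v\|/R$. Then
\[
\tfrac16\big(\|e\|^2+\zeta^2\big)\le\kappa''\le9\big(\|e\|^2+\zeta^2\big).
\]
\end{lemma}
\begin{IEEEproof}
Since $\nabla^2\rho=-I/(4R^2)$, differentiating twice and completing the square gives
\[
\kappa''=\frac{2a^2}{\rho}+b^2,\qquad a=\Big\|e-\frac{\nabla\rho^\top v}{\rho}\,d\Big\|,\qquad b=\frac{\zeta}{2\rho}\in\Big[\frac\zeta2,\zeta\Big].
\]
From $\|\nabla\rho\|\le1/(2R)$ we get $|a-\|e\||\le b$. Therefore $\|e\|^2+\zeta^2\le(a+b)^2+4b^2\le2a^2+6b^2\le6\kappa''$. Likewise, $\kappa''\le4(\|e\|+\zeta)^2+\zeta^2\le9(\|e\|^2+\zeta^2)$.
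\end{IEEEproof}

The next result shows that this curvature dominates that of the linearization error of any regular function, convex or not.

\begin{proposition}\longthmtitle{Joint convexity of the model error}\label{prop:joint}
Let $\varphi$ be regular on a convex set $U\supseteq\DD$, let $0<\epsilon\le1/(48N)$, and let $\omega\in[1,2]$. For $(x,z)\in\DD\times U$, write $d=z-x$ and define $E(x,z)$ by
\[
\varphi(x)+\nabla\varphi(x)^\top d+\frac\omega\epsilon\,\kappa(x,d)=\varphi(z)+E(x,z).
\]
Let $E''$ be its second derivative in the direction $(v,w)$, and set $e=w-v$ and $\zeta=\|d\|\|v\|/R$. Then
\begin{subequations}
\begin{gather}
\frac{3}{4\epsilon}\kappa(x,d)\le E(x,z)\le\frac3\epsilon\kappa(x,d),\label{eq:E-value}\\
\frac{1}{12\epsilon}\big(\|e\|^2+\zeta^2\big)\le E''\le\frac{19}{\epsilon}\big(\|e\|^2+\zeta^2\big).\label{eq:E-hess}
\end{gather}
\end{subequations}
In particular, $E(x,z)-\|z-x\|^2/(24\epsilon)$ is convex on $\DD\times U$.
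\end{proposition}
\begin{IEEEproof}
We have $E=\omega\kappa/\epsilon-\Delta$, where $\Delta(x,z)=\varphi(z)-\varphi(x)-\nabla\varphi(x)^\top d$. The bound $|\Delta|\le\frac L2\|d\|^2\le\kappa/(96\epsilon)$ gives~\eqref{eq:E-value}.

Write $H_x=\nabla^2\varphi(x)$. Apply~\eqref{eq:taylor} with $x=0$ and $z=\pm Ru$, for a unit vector $u$, and subtract. This gives $2R\|D^3\varphi(0)[u]\|\le2L+MR^2$, and hence
\begin{equation}\label{eq:third}
\|D^3\varphi(x)\|\le\frac LR+\frac52MR\le\frac{3N}R,\qquad x\in\DD .
\end{equation}
It follows that $\|H_z-H_x\|\le3N\|d\|/R$. Indeed, for $\|d\|\le R$ this comes from~\eqref{eq:taylor} and the first inequality in~\eqref{eq:third}, and for $\|d\|>R$ it comes from $\|H_z-H_x\|\le2L$.

The second derivative of $\Delta$ in the direction $(v,w)$ is
\begin{align*}
\Delta''&=w^\top H_zw-v^\top H_xv-2v^\top H_xe-v^\top D^3\varphi(x)[d]\,v\\
&=e^\top H_ze+2v^\top(H_z-H_x)e+v^\top\big(H_z-H_x-D^3\varphi(x)[d]\big)v .
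\end{align*}
Using~\eqref{eq:taylor} for the last term, we obtain
\[
|\Delta''|\le L\|e\|^2+6N\zeta\|e\|+\tfrac12MR^2\zeta^2\le4N\big(\|e\|^2+\zeta^2\big)\le\frac{\|e\|^2+\zeta^2}{12\epsilon}.
\]
Combining this with Lemma~\ref{lem:kernel} proves~\eqref{eq:E-hess}.
\end{IEEEproof}

\subsection{Linear Equality Constraints}
In the setting of~\cite{PS-JC:21}, it is enough to replace $\epsilon$ by $\epsilon\rho(x)$ in~\eqref{eq:fletcher}.

\begin{theorem}\longthmtitle{Convexity of Fletcher's function with a state-dependent parameter}\label{thm:equality}
Let $X=\{x\mid Ax=b\}$ with $\sigma^2=\lambda_{\min}(AA^\top)>0$. Let $f$ be convex on $X$ and regular on $B_{3R}$, and assume that the set $X^*$ of its minimizers over $X$ is nonempty and contained in $B_R$. Then, for $0<\epsilon\le\sigma^2/(48N)$,
\[
f^\epsilon(x)=f(x)-\big([AA^\top]^{-1}A\nabla f(x)\big)^\top(Ax-b)+\frac{\|Ax-b\|^2}{\epsilon\rho(x)}
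\]
is convex on $\DD$. Its minimum over $\DD$ is $f^*$, attained exactly on $X^*$.
\end{theorem}
\begin{IEEEproof}
For $x\in\DD$, let $z=\Pi_X(x)$ and $d=z-x=-A^\top[AA^\top]^{-1}(Ax-b)$. Both are affine in $x$, and $\|z\|\le\|x\|+\|\Pi_X(0)\|\le3R$. Let $T$ be the square root of the positive semidefinite matrix $A^\top A-\sigma^2A^\top[AA^\top]^{-1}A$. Since $d$ lies in the range of $A^\top$, we have $\|Ax-b\|^2=\|Ad\|^2=\sigma^2\|d\|^2+\|Td\|^2$. Hence
\[
f^\epsilon(x)=f(z)+E(x,z)+\frac1\epsilon\kappa(x,Td),
\]
where $E$ is given by Proposition~\ref{prop:joint} with $\varphi=f$, $\omega=1$, and parameter $\epsilon/\sigma^2$. Each term is a convex function composed with an affine map. Moreover, $f^\epsilon=f$ on $X\cap\DD$, and $f^\epsilon(x)>f(z)\ge f^*$ for $x\notin X$ by~\eqref{eq:E-value}.
\end{IEEEproof}

In Example~\ref{ex:quartic} we can take $L=108R^2$, $M=24$, and $\sigma^2=2$. Thus, for any $R>0$, the function $f^\epsilon$ is convex on $\DD$ whenever $\epsilon\le1/(3168R^2)$.

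\subsection{General Convex Constraints}
We now return to~\eqref{eq:problem}. For $x\in\DD$, $z\in X$, and $\mu\in Y$, let
\begin{equation}\label{eq:Q}
Q(x,z,\mu)=\LL(x,\mu)+\nabla_x\LL(x,\mu)^\top(z-x)+\frac{\omega(\mu)}{\epsilon\rho(x)}\|z-x\|^2,\qquad \omega(\mu)=2-\frac{\|\mu\|^2}{\Lambda^2}.
\end{equation}
Our penalty function is
\begin{equation}\label{eq:Phi}
\Phi(x)=\min_{z\in X}G(x,z),\qquad G(x,z)=\max_{\mu\in Y}Q(x,z,\mu).
\end{equation}
The weight $\rho$ produces convexity. The weight $\omega$ makes the maximizing multiplier unique whenever $z\ne x$, and so takes the place of a linear independence assumption. Since $G(x,\cdot)$ is continuous and strongly convex, it has a unique minimizer over $X$, which we denote by $z(x)$.

\begin{theorem}\longthmtitle{A convex, smooth, and exact penalty function}\label{thm:main}
Assume (A1)--(A3) and let $0<\epsilon\le1/(48N)$. Then the following hold.
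\begin{enumerate}[(i)]
\item $\Phi$ is convex on $\DD$. If $f$ is $s$-strongly convex on $X$, then $\Phi$ is $\bar s$-strongly convex, with $\bar s=s/(1+12\epsilon s)$.
\item $\Phi\le P$ on $X\cap\DD$, and
\begin{equation}\label{eq:recovery}
P(z(x))+\frac{3}{4\epsilon}\|z(x)-x\|^2\le\Phi(x),\qquad x\in\DD .
\end{equation}
The minimum of $\Phi$ over $\DD$ is $f^*$, attained exactly on $X^*$.
\item $\Phi$ is $\ell$-smooth on $\DD$, with $\ell=3200/\epsilon$. If $d=z(x)-x$ and $\mu$ maximizes $Q(x,z(x),\cdot)$ over $Y$, then
\begin{equation}\label{eq:gradient}
\nabla\Phi(x)=\nabla^2_{xx}\LL(x,\mu)\,d+\frac{\omega(\mu)}{\epsilon\rho(x)}\Big(\frac{\|d\|^2}{4R^2\rho(x)}\,x-2d\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For each $\mu\in Y$, Proposition~\ref{prop:joint} applies with $\varphi=\LL(\cdot,\mu)$ and $\omega=\omega(\mu)$. Denoting the corresponding error by $E_\mu$, we have
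\begin{equation}\label{eq:split}
Q(x,z,\mu)=\LL(z,\mu)+E_\mu(x,z).
\end{equation}

(i) Let $f$ be $s$-strongly convex on $X$, with $s\ge0$. By (A1) and~\eqref{eq:split}, the function
\[
Q(x,z,\mu)-\frac s2\|z\|^2-\frac{1}{24\epsilon}\|z-x\|^2
\]
is convex in $(x,z)\in\DD\times X$. The quadratic form $s\|z\|^2+\|z-x\|^2/(12\epsilon)-\bar s\|x\|^2$ is nonnegative by the Cauchy--Schwarz inequality, and therefore convex. Thus $Q(x,z,\mu)-\frac{\bar s}2\|x\|^2$ is convex in $(x,z)$. We conclude by taking the maximum over $\mu$ and applying (F1).

(ii) From~\eqref{eq:P}, \eqref{eq:E-value}, and~\eqref{eq:split},
\begin{equation}\label{eq:sandwich}
P(z)+\frac3{4\epsilon}\kappa(x,z-x)\le G(x,z)\le P(z)+\frac3\epsilon\kappa(x,z-x).
\end{equation}
Choosing $z=x$ gives $\Phi\le P$ on $X\cap\DD$, and choosing $z=z(x)$ gives~\eqref{eq:recovery}. Hence $\Phi\ge f^*$, with equality on $X^*$. Conversely, if $\Phi(x)=f^*$, then~\eqref{eq:recovery} forces $x=z(x)\in X$ and $P(x)=f^*$, so $x\in X^*$.

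(iii) We first bound $z(x)$. For $x^*\in X^*$, the inequalities $G(x,z(x))\le G(x,x^*)$ and $P(z(x))\ge P(x^*)$, together with~\eqref{eq:sandwich}, give $\|z(x)-x\|\le2\|x^*-x\|\le6R$. Therefore
\begin{equation}\label{eq:restricted}
\Phi(x)=\min_{z\in X\cap B_{8R}}G(x,z),\qquad x\in\DD .
\end{equation}

Next, fix $z\in X\cap B_{8R}$. We claim that $G(\cdot,z)$ is $\ell$-smooth on $\DD$. Let $d=z-x$, so that $\|d\|\le10R$. By~\eqref{eq:E-hess} with $w=0$,
\begin{equation}\label{eq:Qxx}
\|\nabla^2_{xx}Q\|\le19\cdot101/\epsilon .
\end{equation}
The gradient of $Q$ with respect to the multiplier is
\[
\nabla_\mu Q=g(x)+Dg(x)d-2\tau(x)\mu,\qquad \tau(x)=\frac{\kappa(x,z-x)}{\epsilon\Lambda^2}\ge\frac{\|d\|^2}{\epsilon\Lambda^2},
\]
where $Dg$ is the Jacobian of $g$. For a unit vector $u$, the gradient in $x$ of $u^\top(g(x)+Dg(x)d)$ is $\nabla^2(u^\top g)(x)d$. Its norm is at most $L\|d\|/\Lambda$, because $2\Lambda u^\top g=\LL(\cdot,\Lambda u)-\LL(\cdot,-\Lambda u)$. Also, $\epsilon\Lambda^2\|\nabla\tau(x)\|\le4\|d\|+2\|d\|^2/R\le24\|d\|$. Consequently, for $\mu\in Y$,
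\begin{equation}\label{eq:Qxmu}
\|\nabla^2_{\mu x}Q\|\le\frac{49\|d\|}{\epsilon\Lambda}.
\end{equation}

For $x\ne z$, the function $Q(x,z,\cdot)$ is strongly concave and has a unique maximizer $\mu(x)\in Y$. By Danskin's theorem, $G(\cdot,z)$ is differentiable at $x$, with gradient $\Gamma(x)=\nabla_xQ(x,z,\mu(x))$. Adding the optimality conditions of $\mu(x)$ and $\mu(x')$ gives
\[
2\tau(x)\|\mu(x')-\mu(x)\|\le\big\|\nabla_\mu Q(x',z,\mu(x'))-\nabla_\mu Q(x,z,\mu(x'))\big\| .
\]
In view of~\eqref{eq:Qxmu}, this yields
\[
\limsup_{x'\to x}\frac{\|\mu(x')-\mu(x)\|}{\|x'-x\|}\le\frac{49\Lambda}{2\|d\|}.
\]
This bound blows up as $d\to0$, but the factor $\|d\|$ in~\eqref{eq:Qxmu} compensates for it. Indeed, by~\eqref{eq:Qxx} and~\eqref{eq:Qxmu},
\[
\limsup_{x'\to x}\frac{\|\Gamma(x')-\Gamma(x)\|}{\|x'-x\|}\le\frac{19\cdot101}{\epsilon}+\frac{49^2}{2\epsilon}\le\ell,\qquad x\ne z .
\]
If $z\in\DD$, then~\eqref{eq:sandwich} shows that $G(\cdot,z)$ is differentiable at $x=z$, with gradient $\Gamma(z)=0$. Moreover, $\Gamma$ is continuous there, by~\eqref{eq:Qxx} and the identity $\nabla_xQ(z,z,\mu)=0$. Thus $\Gamma$ is continuous on $\DD$ and has pointwise Lipschitz constant at most $\ell$ at every point but one. Restricting to segments shows that $\Gamma$ is $\ell$-Lipschitz, which proves the claim.

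By the claim, (F2), and~\eqref{eq:restricted}, the function $\Phi-\frac\ell2\|\cdot\|^2$ is a minimum of concave functions, and so it is concave. Since $\Phi$ is convex, (F2) shows that it is $\ell$-smooth. Finally, the differentiable function $G(\cdot,z(x))-\Phi$ is nonnegative and vanishes at $x$. Hence $\nabla\Phi(x)=\nabla_xQ(x,z(x),\mu)$, which is~\eqref{eq:gradient}.
\end{IEEEproof}

\begin{remark}\longthmtitle{Evaluation of the penalty function}
The function $Q$ is convex in $z$ and concave in $\mu$, and $Y$ is compact, so we can exchange the two operations in~\eqref{eq:Phi}, cf.~\cite[Corollary 37.3.2]{RTR:70}. The minimization over $z$ is then a projection onto $X$. For $X=\real^n$, the result is
\[
\Phi(x)=\max_{\mu\in Y}\Big\{\LL(x,\mu)-\frac{\epsilon\rho(x)}{4\omega(\mu)}\|\nabla_x\LL(x,\mu)\|^2\Big\}.
\]
This is a concave problem in $p$ variables that requires no further evaluation of the data. With constant weights and no bound on $\mu$, its solution is Fletcher's multiplier estimate~\cite{RF:73}. For $p=0$, $\Phi$ is the envelope~\eqref{eq:fbe} with stepsize $\gamma=\epsilon\rho(x)/4$. As for those functions, the gradient~\eqref{eq:gradient} costs one Hessian-vector product. Third derivatives are never evaluated. \oprocend
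\end{remark}

\subsection{Extension to the Whole Space and Acceleration}
The iterates of an unconstrained method may leave $\DD$. To deal with this, we glue $\Phi$ to a quadratic by a smooth maximum, a standard device in convex approximation, see e.g.,~\cite{DA:13}.

\begin{lemma}\longthmtitle{Explicit convex extension}\label{lem:extension}
Let $\varphi:\DD\to\real$ be convex and $\ell$-smooth. Set
\[
q(x)=\varphi(0)+\nabla\varphi(0)^\top x+\ell\big(2\|x\|^2-\tfrac72R^2\big).
\]
Define $\bar\varphi=q$ outside $\DD$, and on $\DD$ let
\[
\bar\varphi(x)=\max_{t\in[0,1]}\big\{t\varphi(x)+(1-t)q(x)+\ell R^2t(1-t)\big\}.
\]
Then $\bar\varphi$ is convex and $54\ell$-smooth on the whole space. It satisfies $\bar\varphi\ge\varphi$ on $\DD$, with equality when $\|x\|^2\le\frac54R^2$. If $\varphi(x)-\frac12x^\top Wx$ is convex for a matrix $W\succeq0$, then so is $\bar\varphi(x)-\frac12x^\top Wx$.
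\end{lemma}
\begin{IEEEproof}
Choosing $t=1$ shows that $\bar\varphi\ge\varphi$ on $\DD$. The maximizer $t(x)$ is the projection of $\frac12+(\varphi(x)-q(x))/(2\ell R^2)$ onto $[0,1]$. By convexity and smoothness,
\[
\ell\big(\tfrac72R^2-2\|x\|^2\big)\le\varphi(x)-q(x)\le\ell\big(\tfrac72R^2-\tfrac32\|x\|^2\big).
\]
Thus $\bar\varphi=\varphi$ for $\|x\|^2\le\frac54R^2$, and $\bar\varphi=q$ for $\|x\|^2\ge3R^2$. The open sets $\DD$ and $\{\|x\|^2>3R^2\}$ cover the space, and the remaining properties are local. They hold for $q$, because $W\preceq\ell I$ by (F2). It therefore suffices to check them on $\DD$.

There, $\bar\varphi(x)-\frac12x^\top Wx$ is a maximum of convex functions, and $\nabla\bar\varphi=t\nabla\varphi+(1-t)\nabla q$ with $t=t(x)$. Since $\|\nabla\varphi-\nabla q\|\le10\ell R$, the function $t(\cdot)$ is $(5/R)$-Lipschitz. Hence $\nabla\bar\varphi$ has Lipschitz constant at most $4\ell+50\ell$.
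\end{IEEEproof}

Let $\bar\Phi$ be this extension of $\Phi$. Apart from $\Phi(x)$, its evaluation needs only $\Phi(0)$ and $\nabla\Phi(0)$, which are computed once. We set $z(x)=z(0)$ for $x\notin\DD$.

\begin{theorem}\longthmtitle{Equivalence with an unconstrained smooth convex problem}\label{thm:global}
Assume (A1)--(A3) and let $\epsilon=1/(48N)$. Then $\bar\Phi:\real^n\to\real$ is convex and $C(L+MR^2)$-smooth. It is $\bar s$-strongly convex if $f$ is $s$-strongly convex on $X$. Its minimum is $f^*$, attained exactly on $X^*$. For every $x\in\real^n$, the point $z(x)\in X$ satisfies
\begin{equation}\label{eq:transfer}
f(z(x))-f^*\le\bar\Phi(x)-f^*,\qquad \nu(z(x))\le\frac{\bar\Phi(x)-f^*}{\Lambda-\|\mu^*\|}.
\end{equation}
In particular, when~\eqref{eq:nesterov} is applied to $\bar\Phi$ from any initial condition, the objective error and the infeasibility of $z(x_k)$ decay at the rates~\eqref{eq:rates}.
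\end{theorem}
\begin{IEEEproof}
Convexity and smoothness follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:extension}. On $\DD$ we have $\bar\Phi\ge\Phi$, with equality on $B_R\supseteq X^*$. Since $\nabla\Phi$ vanishes on $X^*$, we have $\|\nabla\Phi(0)\|\le\ell R$. Hence, for $x\notin\DD$,
\[
\bar\Phi(x)\ge\Phi(0)+\ell\big(2\|x\|^2-R\|x\|-\tfrac72R^2\big)>\Phi(0)\ge P(z(0)).
\]
Together with Theorem~\ref{thm:main}(ii), this identifies the minimizers and shows that $P(z(x))\le\bar\Phi(x)$ for all $x$. Now~\eqref{eq:transfer} follows from~\eqref{eq:P}.
\end{IEEEproof}

Because $\bar\Phi$ is one fixed function, \eqref{eq:transfer} transfers the objective value guarantee of any other method in the same way, including methods that use line searches, restarts, or random coordinates.

\section{Distributed Implementation}\label{sec:network}
In a network, the subproblem in~\eqref{eq:Phi} couples all the agents, as does the matrix $[AA^\top]^{-1}$ in~\eqref{eq:fletcher}. For linear coupling constraints, we avoid this by keeping the multipliers as variables. Consider
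\begin{equation}\label{eq:network}
\min_x\ f(x)=\sum_{i=1}^mf_i(x_i)\qquad\text{s.t.}\quad Ax=\sum_{i=1}^mA_ix_i\in\Omega,
\end{equation}
where $x_i\in\real^{n_i}$, the set $\Omega\subseteq\real^p$ is closed and convex, and $\sigma^2=\lambda_{\min}(AA^\top)>0$. A product of points and half-lines for $\Omega$ gives equalities and inequalities. Set
\[
\eta=\frac1{576N},\qquad\gamma=\frac{\eta\sigma^2}{24},\qquad\chi=\frac{\|A\|^2}{\sigma^2}.
\]
On the open ball of radius $2R$ in $\real^{n_i}\times\real^{n_i}$, define
\[
V_i(x_i,\theta)=f_i(x_i)+\frac1\eta\,\kappa\big(x_i,\ \theta+\eta(\nabla f_i(x_i)-\nabla f_i(0))\big).
\]
We show below that $V_i$ is convex and $(100/\eta)$-smooth. Let $\bar V_i$ be its extension from Lemma~\ref{lem:extension}, let $\theta_i(\mu)=\eta(A_i^\top\mu+\nabla f_i(0))$, and define
\begin{equation}\label{eq:Psi}
\Psi(x,\mu)=\sum_{i=1}^m\bar V_i(x_i,\theta_i(\mu))+\frac1{2\gamma}\dist(Ax+\gamma\mu,\Omega)^2-\frac\gamma2\|\mu\|^2 .
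\end{equation}
Where $\bar V_i=V_i$, the $i$th summand is $f_i(x_i)+\eta\|\nabla f_i(x_i)+A_i^\top\mu\|^2/\rho(x_i)$. Thus $\Psi$ is an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo~\cite{GdP-LG:79}, with one weight $\rho(x_i)$ for each agent.

\begin{theorem}\longthmtitle{A jointly convex exact augmented Lagrangian}\label{thm:network}
Let each $f_i$ be $s$-strongly convex, with $s\ge0$, and regular on $B_{3R}$. Assume that~\eqref{eq:network} has a solution and that all its solutions satisfy $\|x_i\|\le R$ for all $i$. Then $\Psi$ is convex. Its minimum is $f^*$, attained exactly at the pairs formed by a solution and its Lagrange multiplier. In the variables $(x/\sqrt\eta,\sqrt\gamma\,\mu)$, it is $C\chi$-smooth and $(\eta s/4)$-strongly convex.
\end{theorem}
\begin{IEEEproof}
We first study a single $V_i$, writing $x$ for $x_i$ and $H=\nabla^2f_i(x)$. For $\|x\|<2R$ and all vectors $c$ and $v$,
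\begin{equation}\label{eq:glaeser}
v^\top\big(H+D^3f_i(x)[c]\big)v\ge-3N\|c\|^2\|v\|^2/R^2 .
\end{equation}
For $\|c\|\le R$, this follows from~\eqref{eq:taylor} and $\nabla^2f_i(x+c)\succeq0$, as in~\cite{YN:21}. For $\|c\|>R$, it follows from~\eqref{eq:third} and $H\succeq0$.

Let $d=\theta+\eta(\nabla f_i(x)-\nabla f_i(0))$. The second derivative of $V_i$ in the direction $(v,\vartheta)$ is
\[
V_i''=v^\top Hv+\frac2{\rho(x)}v^\top D^3f_i(x)[d]\,v+\frac{\kappa''}\eta ,
\]
where $\kappa''$ and $\zeta$ are as in Lemma~\ref{lem:kernel}, with $e=\vartheta+\eta Hv$. By~\eqref{eq:glaeser} with $c=4d/\rho(x)$, the first two terms add up to at least $\frac12v^\top Hv-96N\zeta^2$. By Lemma~\ref{lem:kernel}, the third is at least $\|e\|^2/(6\eta)+96N\zeta^2$. Since $\|\vartheta\|^2\le2\|e\|^2+2\eta^2L\,v^\top Hv$, we obtain
\begin{equation}\label{eq:V}
V_i''\ge\frac14v^\top Hv+\frac{\|\vartheta\|^2}{12\eta}\ge\frac s4\|v\|^2+\frac{\|\vartheta\|^2}{12\eta}.
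\end{equation}
In the other direction, $\|d\|\le3R$ and $\|e\|\le\|\vartheta\|+\|v\|$. So~\eqref{eq:third} and Lemma~\ref{lem:kernel} give
\[
V_i''\le37N\|v\|^2+\frac{18\|\vartheta\|^2+99\|v\|^2}{\eta}\le\frac{100}\eta\big(\|v\|^2+\|\vartheta\|^2\big).
\]

By Lemma~\ref{lem:extension}, $\bar V_i$ retains the strong convexity in~\eqref{eq:V}. The Hessian of $\mu\mapsto\sum_i\|\theta_i(\mu)\|^2/(24\eta)$ is $\eta AA^\top/12\succeq2\gamma I$, and the distance term in~\eqref{eq:Psi} is convex. Therefore
\begin{equation}\label{eq:Psi-convex}
\Psi(x,\mu)-\frac s8\|x\|^2-\frac\gamma2\|\mu\|^2\quad\text{is convex.}
\end{equation}
As $\eta s\le\eta L\le1$, this gives the stated strong convexity. In a direction $(v,w)$ of the $(x,\mu)$-space, the curvature of $\Psi$ is at most
\[
\frac{5400}\eta\big(\|v\|^2+\eta^2\|A^\top w\|^2\big)+\frac1\gamma\|Av+\gamma w\|^2\le C\chi\Big(\frac{\|v\|^2}\eta+\gamma\|w\|^2\Big),
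\]
which gives the stated smoothness by (F2).

It remains to find the minimizers. Let $x^*$ solve~\eqref{eq:network}. Since $A$ is surjective, there is a multiplier $\mu^*$ in the normal cone of $\Omega$ at $Ax^*$ with $\nabla f(x^*)+A^\top\mu^*=0$. We have $\|\theta_i(\mu^*)\|\le\eta LR<R/2$, so $\bar V_i=V_i$ near $(x_i^*,\theta_i(\mu^*))$, and $d=0$ at this point. Also, $\Pi_\Omega(Ax^*+\gamma\mu^*)=Ax^*$. It follows that $\Psi(x^*,\mu^*)=f^*$ and
\[
\nabla_x\Psi(x^*,\mu^*)=\nabla f(x^*)+A^\top\mu^*=0,\qquad\nabla_\mu\Psi(x^*,\mu^*)=\gamma\mu^*-\gamma\mu^*=0 .
\]
Hence $(x^*,\mu^*)$ is a minimizer. By~\eqref{eq:Psi-convex}, every minimizer has the form $(x,\mu^*)$.

Let $(x,\mu^*)$ be a minimizer, and suppose first that $\|(x_i,\theta_i(\mu^*))\|<2R$ for all $i$. Then $\bar V_i\ge V_i\ge f_i$ at these points. With $y=\Pi_\Omega(Ax+\gamma\mu^*)$, we get
\[
f^*=\Psi(x,\mu^*)\ge f(x)+\mu^{*\top}(Ax-y)+\frac{\|Ax-y\|^2}{2\gamma}\ge f^*+\frac{\|Ax-y\|^2}{2\gamma}.
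\]
The last step uses $f(x)+\mu^{*\top}Ax\ge f^*+\mu^{*\top}Ax^*$ and $\mu^{*\top}(Ax^*-y)\ge0$. Thus $Ax=y\in\Omega$ and $f(x)=f^*$. So $x$ is a solution, and in particular $\|(x_i,\theta_i(\mu^*))\|^2\le\frac54R^2$ for all $i$. The continuous function $\max_i\|(x_i,\theta_i(\mu^*))\|^2$ therefore takes no value in $(\frac54R^2,4R^2)$ on the set of minimizers. This set is convex and contains $(x^*,\mu^*)$, so the case just treated covers all minimizers.
\end{IEEEproof}

\begin{remark}\longthmtitle{Cost over a network}
To compute $\nabla\Psi$, each agent evaluates $f_i$, $\nabla f_i$, and one Hessian-vector product. The other operations are two products with $A$, two with $A^\top$, and a projection onto $\Omega$. For locally coupled equalities and inequalities, these need only communication between neighbors. If $s>0$, the unmodified method~\eqref{eq:nesterov} in the scaled variables reaches accuracy $\delta$ in $O(\sqrt{\chi N/s}\,\log(1/\delta))$ iterations. When $MR^2\le L$, the number of matrix products has the same order as for the optimal method for equality constraints in~\cite{SCKR:22}, although that method evaluates fewer gradients. \oprocend
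\end{remark}

\section{Necessity of the Regularity Assumption}\label{sec:lower}
Our construction evaluates two derivatives of the data, but its analysis uses four. Here we show that this is unavoidable, even for strongly convex objectives in the plane and a single linear constraint.

Let $X\subset\real^2$ be either the line $\{x_1=0\}$ or the half-plane $\{x_1\ge0\}$. Fix $L,M,R>0$ and $\alpha\in[0,1]$. Let $\PP_\alpha$ be the class of infinitely differentiable functions $f:\real^2\to\real$ that are strongly convex with some positive parameter, have their minimizer over $X$ in $B_R$, and satisfy
\[
\|\nabla^2f(x)\|\le L,\qquad\|D^3f(x)-D^3f(x')\|\le M\|x-x'\|^\alpha\qquad\text{for all }x\ne x' .
\]
A \emph{pointwise exact penalty rule} assigns to each $f\in\PP_\alpha$ a function $\Phi_f:B_R\to\real$ in such a way that
\begin{enumerate}[(R1)]
\item $\Phi_f(x)=\Phi_{\tilde f}(x)$ whenever $f$ and $\tilde f$ agree on some neighborhood of $x$;
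\item $\Phi_f\ge\min_Xf$ on $B_R$, and $\Phi_f\le f$ on $X\cap B_R$.
\end{enumerate}
Condition (R1) allows an arbitrary dependence on $x$, on the constants, and on the derivatives of $f$ of all orders at $x$. Condition (R2) is exactness in the classical sense: the penalty preserves the optimal value and adds no cost to feasible points. For small parameters, both conditions hold for~\eqref{eq:fletcher}, \eqref{eq:fbe}, and~\eqref{eq:Phi}.

\begin{theorem}\longthmtitle{Lower bound for all pointwise rules}\label{thm:lower}
Consider a pointwise exact penalty rule on $\PP_\alpha$ for which every $\Phi_f$ is convex and differentiable. Suppose that
\[
\|\nabla\Phi_f(x)-\nabla\Phi_f(x')\|\le\varpi(\|x-x'\|),\qquad x,x'\in B_R,
\]
for a function $\varpi$ that does not depend on $f$. Then
\[
\varpi(t)\ge c\,MR^2\,t^\alpha
\]
for all sufficiently small $t>0$, where $c>0$ is an absolute constant. In particular, if all the functions $\Phi_f$ are $\ell$-smooth, then $\alpha=1$ and $\ell\ge cMR^2$.
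\end{theorem}
\begin{IEEEproof}
The idea is to change the normal derivative of the objective at one infeasible point while leaving two nearby points untouched. Convexity relates the three values of the penalty, and we iterate this relation.

Fix an infinitely differentiable $\psi:\real^2\to\real$, with compact support in the open unit disc, such that $\psi(w)=w_1$ near the origin. Let $C_0\ge1$ be such that $\|\nabla^2\psi\|\le C_0$ and $\|D^3\psi(w)-D^3\psi(w')\|\le C_0\min\{1,\|w-w'\|\}$. Given $t>0$, set
\[
r=\frac t{8C_0},\qquad a=\frac{Mr^{2+\alpha}}{C_0},\qquad h=2Mr^{1+\alpha},
\]
so that $at=4hr^2$. Take $t$ small enough that $t\le R/2$ and $3h/2\le L$. Let $\bar y$ be the largest multiple of $r$ not exceeding $R/2$, and note that $\bar y\ge R/4$. For integers $j\ge0$ and $|y|\le\bar y$, define
\[
f_j(x)=\frac h2\|x\|^2+ja(x_1+t),\qquad\xi_y=(-t,y),\qquad b_y(x)=ar\,\psi\Big(\frac{x-\xi_y}r\Big).
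\]
We have $\|\nabla^2b_y\|\le h/2$ and $\|D^3b_y(x)-D^3b_y(x')\|\le M\|x-x'\|^\alpha$, and $b_y$ vanishes on $X$. Hence $f_j$ and $f_j+b_y$ belong to $\PP_\alpha$. Both are minimized over $X$ at the origin, with value $jat$. Let
\[
u_j(y)=\Phi_{f_j}(\xi_y)-jat .
\]

The function $f_j+b_y$ agrees with $f_{j+1}$ near $\xi_y$, and with $f_j$ near $\xi_{y-r}$ and $\xi_{y+r}$. By (R1) and the convexity of $\Phi_{f_j+b_y}$,
\begin{equation}\label{eq:heat}
u_{j+1}(y)\le\frac{u_j(y-r)+u_j(y+r)}2-4hr^2,\qquad|y|\le\bar y-r .
\end{equation}
On the other hand, the convexity of $\Phi_{f_j}$ gives
\[
\Phi_{f_j}(-t,y)+\Phi_{f_j}(t,y)-2\Phi_{f_j}(0,y)\le t\big(\partial_1\Phi_{f_j}(t,y)-\partial_1\Phi_{f_j}(-t,y)\big)\le t\varpi(2t).
\]
By (R2), $\Phi_{f_j}(\pm t,y)\ge jat$ and $\Phi_{f_j}(0,y)\le jat+hy^2/2$. Therefore
\begin{equation}\label{eq:u-bounds}
0\le u_j(y)\le hy^2+t\varpi(2t).
\end{equation}

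Suppose that $t\varpi(2t)<h\bar y^2$, and let
\[
m_j=\max\big\{u_j(y)-2hy^2\ \big|\ y\in r\mathbb Z,\ |y|\le\bar y\big\}.
\]
By~\eqref{eq:u-bounds}, $m_j\ge u_j(0)\ge0$, while the expression being maximized is negative at $y=\pm\bar y$. So $m_{j+1}$ is attained at a grid point $y$ with $|y|\le\bar y-r$. Applying~\eqref{eq:heat} there,
\[
m_{j+1}\le m_j+2h(y^2+r^2)-4hr^2-2hy^2=m_j-2hr^2 .
\]
This holds for every $j$ and contradicts $m_j\ge0$. We conclude that
\[
\varpi(2t)\ge\frac{h\bar y^2}t\ge\frac{MR^2r^\alpha}{64C_0}\ge\frac{MR^2(2t)^\alpha}{1024\,C_0^2}.
\]
The last assertion of the theorem follows by taking $\varpi(t)=\ell t$ and letting $t\to0$.
\end{IEEEproof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that a convex pointwise exact penalty rule with a uniform smoothness constant exists on $\PP_\alpha$ if and only if $\alpha=1$. In that case, the best constant lies between $cMR^2$ and $C(L+MR^2)$. Our constant is therefore optimal up to an absolute factor when $MR^2\ge L$, and otherwise it has the same order as that of the objective. The lower bound also shows that the dependence on $R$ cannot be removed.

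\section{Conclusions}
We have shown that convexity, smoothness, and exactness are compatible for penalty functions built from pointwise information. A strongly concave penalty parameter turns every sufficiently regular convex program with a nonempty bounded solution set and a Lagrange multiplier into an equivalent unconstrained smooth convex problem. The regularity required, a Lipschitz third derivative, is sharp on the H\"older scale. Our absolute constants are large, and practical use would call for choosing the parameters adaptively. It remains open whether nonlinear constraints admit a version without a subproblem, as linear ones do in Section~\ref{sec:network}, and whether the lower bound extends to rules that preserve the minimizers but not the optimal value.

\end{document}
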